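\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vc}{vec}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Matrix Polynomials with Specified Eigenvalues\\ under Perturbations of All Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the distance from an $n\times n$ matrix polynomial to the polynomials with $r$ eigenvalues in a given finite set, when every coefficient may be perturbed. A perturbation is measured by the 2-norm of its block row of coefficients, or by the largest 2-norm of a coefficient, with weights. We give a singular value optimization formula whose number of parameters does not depend on $n$. The formula is always a lower bound. It is exact under a gap condition and a minimality condition at the optimum. It is exact with no assumption for $r=2$ and the block row norm. For every $r\le n$ it is exact near any regular polynomial that has at least $r$ eigenvalues in the set, provided these have geometric multiplicity one and linearly independent right and left Jordan chains. For each $r\ge3$ we show that the formula can fail, even for constant perturbations of $B-\lambda I$. Hence the assumptions in the theorem of Karow and Mengi cannot simply be dropped.
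\end{abstract}

\section{Introduction}

This paper is about how much the coefficients of a matrix polynomial must change before a given number of its eigenvalues lie in a given set. Let
\[
P(\lambda):=\sum_{j=0}^m\lambda^jA_j,\qquad A_j\in\C^{n\times n},\quad n\ge2,
\]
with no condition on $A_m$. Fix weights $w_0>0$ and $w_1,\dots,w_m\ge0$, and partition the set $J:=\{j: w_j>0\}$ into groups $J_1,\dots,J_k$ with $0\in J_1$. For $\Delta=(\Delta_j)_{j\in J}$ let $D_b(\Delta)$ be the block row formed by the $\Delta_j$ with $j\in J_b$, and put
\[
P_\Delta(\lambda):=P(\lambda)+\sum_{j\in J}w_j\lambda^j\Delta_j,\qquad
\|\Delta\|:=\max_{1\le b\le k}\|D_b(\Delta)\|_2 .
\]
The choice $k=1$ gives the \emph{row norm}. Groups of size one give the \emph{maximum norm}. The weights $(1,0,\dots,0)$ give \emph{constant perturbations}. For $\Ss=\{\lambda_1,\dots,\lambda_s\}\subset\C$ and a positive integer $r$, the distance of interest is
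\begin{equation}\label{eq:tau}
\tau_r(\Ss):=\inf\Big\{\|\Delta\| \;\Big|\; \sum_{i=1}^s m_i(P_\Delta)\ge r\Big\},
\end{equation}
where $m_i(P_\Delta)$ is the multiplicity of $\lambda_i$ as a root of $\det P_\Delta$. We count this multiplicity as infinite if $\det P_\Delta\equiv0$. This does not occur for constant perturbations if $A_m$ is nonsingular. By \cite[Theorem 3.2]{DB}, the convention does not affect (\ref{eq:tau}) if all weights are positive and $r\le mn$.

For constant perturbations and nonsingular $A_m$, Karow and Mengi \cite{KM12} expressed (\ref{eq:tau}) as a min-max of a singular value. They assume that the optimal singular value is simple and that the $r$ blocks of its singular vector are linearly independent. Their theorem goes back to Malyshev's formula for a double eigenvalue of a matrix \cite{Mal}, and to its extensions to two eigenvalues \cite{Gra,Lip05}, to more eigenvalues \cite{IN03,Lip10,Men} and to pencils \cite{KMNT}. It was later carried over to nonlinear eigenvalue problems, again with constant perturbations and under assumptions \cite{KKM}. See \cite{NP} for a recent survey.

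Two problems are posed in \cite{KM12}. The first is to find an exact singular value formula when all coefficients are perturbed. The journal version \cite{KM15} gives a lower bound in this setting. For the maximum norm, lower and upper bounds are derived in \cite{PP,Psa,KLNK,KLPK}. For the row norm and a single point, Das and Bora \cite{DB} recast the distance as a generalized structured singular value and also give bounds. We know of no earlier exact singular value formula for a prescribed set $\Ss$ and $r\ge2$. The second problem is whether the formula holds without its assumptions, as the experience reported in \cite{KM12} suggests. For a triple zero eigenvalue of a matrix this is asserted in \cite{IN05}.

We address both problems. As in \cite{KM12}, the starting point is the operator $X\mapsto\sum_jA_jXC^j$, whose null vectors give the invariant pairs of $P$ \cite{BK,GLR}. We measure its argument and its value in two different norms, built from one positive definite $r\times r$ matrix per group. These matrices play the role of Doyle's $D$-scalings \cite{Doy}. The resulting min-max formula is a lower bound for (\ref{eq:tau}), and Theorem~\ref{thm:main} shows that it is exact in three situations.
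\begin{enumerate}
\item[(i)] For any $r$ and any of the norms, when the optimum is attained and satisfies weakened forms of the two assumptions of \cite{KM12}.
\item[(ii)] For $r=2$ and the row norm, always.
\item[(iii)] For any $r\le n$ and any of the norms, when $P$ is close to a regular polynomial with at least $r$ eigenvalues in $\Ss$, these being geometrically simple with independent right and left Jordan chains.
\end{enumerate}
Case (iii) is the regime of small backward errors, and it assumes nothing about the optimum. For distinct prescribed eigenvalues, Theorem~\ref{thm:explicit} gives an explicit test for exactness that needs only the singular value decompositions of $P$ at those points. The second problem has a negative answer for every $r\ge3$ (Theorem~\ref{thm:counter}). In particular, the assertion in \cite{IN05} fails for some $8\times8$ matrices.

Section~\ref{sec:rank} derives the lower bound from a rank characterization. Section~\ref{sec:deriv} proves the reverse inequality in the three situations, states the main result, and writes it out for $r=2$ with divided differences. Section~\ref{sec:counter} contains the counterexamples. The construction of the scalings needed for (iii) is in the appendix.

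\section{Rank characterization and a scaled lower bound}\label{sec:rank}

For $\mu\in\Ss^r$ let
\[
p_\mu(\lambda):=\prod_{i=1}^r(\lambda-\mu_i),\qquad
\tau(\mu):=\inf\{\|\Delta\| \mid p_\mu \text{ divides }\det P_\Delta\}.
\]
Then $\tau_r(\Ss)=\min_{\mu\in\Ss^r}\tau(\mu)$. The constraint set is closed, so $\tau(\mu)$ is attained when it is finite. We write $\sigma_{-i}$ for the $i$th smallest singular value. For $X\in\C^{n\times r}$ and $C\in\C^{r\times r}$ put
\[
P(X,C):=\sum_{j=0}^mA_jXC^j,\qquad Q(C,P):=\sum_{j=0}^m(C^j)^T\otimes A_j,
\]
so that $\vc P(X,C)=Q(C,P)\vc X$. The pair $(X,C)$ is \emph{minimal} if the kernels of the matrices $XC^j$, $j\ge0$, intersect trivially. This holds in particular if $\rank X=r$. The following facts are essentially known \cite{GLR,KM12}. We prove them because $A_m$ may be singular here.

\begin{lemma}\label{lem:rank}
Let $C\in\C^{r\times r}$ have characteristic polynomial $p$.
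\begin{enumerate}
\item[(a)] If $p$ divides $\det P$, then $Q(C,P)$ has nullity at least $r$.
\item[(b)] Suppose that $\rank P(z)\ge n-1$ at each root $z$ of $p$. If $p$ divides $\det P$, the nullity is exactly $r$. If it does not, and $C$ is nonderogatory, the nullity is less than $r$.
\item[(c)] If $P(X,C)=0$ for a minimal pair $(X,C)$, then $p$ divides $\det P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $P=E\diag(d_1,\dots,d_n)F$ in Smith form, where $E,F$ are unimodular and some $d_i$ may be zero. The map $P\mapsto Q(C,P)$ is multiplicative. So the nullity of $Q(C,P)$ is the sum of the nullities of the matrices $d_i(C)$.

In (a), the product of the $d_i(C)$ is zero, so their nullities add up to at least $r$. In (b), the matrices $d_1(C),\dots,d_{n-1}(C)$ are invertible, and $p$ divides $\det P$ if and only if it divides $d_n$. If $p$ divides $d_n$, then $d_n(C)=0$. The converse holds for nonderogatory $C$.

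In (c), the rows $x_i$ of $F(X,C)$ satisfy $x_id_i(C)=0$. The rows of $X$ are linear combinations of the vectors $x_iC^j$, so by minimality these vectors span $\C^{1\times r}$. Thus $\C^{1\times r}$, with $\lambda$ acting as $C$, is a quotient of the module $\bigoplus_i\C[\lambda]/(d_i)$. Hence $p$ divides $d_1\cdots d_n$.
\end{proof}

We now introduce the scalings. For a tuple $K=(K_1,\dots,K_k)$ of positive definite $r\times r$ matrices let
\[
R:=\sum_{b=1}^kK_b^{-1},\qquad
T:=\sum_{b=1}^k\sum_{j\in J_b}w_j^2\,C^jK_b(C^j)^*.
\]
Both are positive definite, since $w_0>0$. Define
\begin{equation}\label{eq:Q}
\cQ(C,K,P):=\sum_{j=0}^m\big(T^{-1/2}C^jR^{-1/2}\big)^T\otimes A_j .
\end{equation}
This matrix maps $\vc(XT^{1/2})$ to $\vc(P(X,C)R^{-1/2})$. Its squared singular values are therefore the eigenvalues of the Rayleigh quotient
\begin{equation}\label{eq:rayleigh}
\frac{\tr\big(P(X,C)\,R^{-1}P(X,C)^*\big)}{\tr(XTX^*)} .
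\end{equation}
Let $W_b=W_b(X)$ be the block column formed by the matrices $w_jXC^j$, $j\in J_b$. Then
\[
P_\Delta(X,C)=P(X,C)+\sum_bD_b(\Delta)W_b,\qquad
\tr(XTX^*)=\sum_b\tr(W_bK_bW_b^*).
\]
We set
\begin{equation}\label{eq:kappa}
\kappa(\mu):=\sup_{C,K}\ \sigma_{-r}\big(\cQ(C,K,P)\big),
\end{equation}
where $C$ runs over the matrices with characteristic polynomial $p_\mu$.

\begin{lemma}\label{lem:lower}
We have $\|\cQ(C,K,P_\Delta)-\cQ(C,K,P)\|_2\le\|\Delta\|$. Consequently $\kappa(\mu)\le\tau(\mu)$.
\end{lemma}

\begin{proof}
The block column with blocks $K_b^{-1/2}R^{-1/2}$ has orthonormal columns. Hence
\[
\Big\|\sum_bD_b(\Delta)W_bR^{-1/2}\Big\|_F^2
\le\sum_b\|D_b(\Delta)W_bK_b^{1/2}\|_F^2
\le\|\Delta\|^2\tr(XTX^*),
\]
which is the first claim. If $p_\mu$ divides $\det P_\Delta$, then $\cQ(C,K,P_\Delta)$ has nullity at least $r$ by Lemma~\ref{lem:rank}(a). So $\sigma_{-r}(\cQ(C,K,P))\le\|\Delta\|$.
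\end{proof}

For invertible $M$, the quotient (\ref{eq:rayleigh}) does not change when $X,C,K_b$ are replaced by $XM$, $M^{-1}CM$, $M^{-1}K_bM^{-*}$. Take for $M$ the product of $R^{-1/2}$ and a suitable unitary matrix. This shows that in (\ref{eq:kappa}) we may require
\[
R=I\qquad\text{and}\qquad C=C(\mu,\Gamma),
\]
where $C(\mu,\Gamma)$ is upper triangular with diagonal $\mu$ and with $\Gamma\in\C^{r(r-1)/2}$ above the diagonal. There remain $r(r-1)+(k-1)r^2$ real parameters. For the row norm, $K_1=I$ and only $\Gamma$ is left. For constant perturbations we also have $T=I$, and $\cQ$ is the matrix used in \cite{KM12}.

\section{Derivation of the Singular Value Formula}\label{sec:deriv}

We give three independent arguments for the reverse inequality.

\subsection{An optimal perturbation from a maximizer}

The first argument derives an identity between Gram matrices from stationarity, following the idea of \cite{Mal,KM12}. Here we differentiate with respect to the scalings, which yields one identity for each group.

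\begin{proposition}\label{prop:max}
Let $C$ have characteristic polynomial $p_\mu$. Let $K$ be a local maximizer of $K\mapsto\sigma_{-r}(\cQ(C,K,P))$, with value $\sigma$, and assume the following.
\begin{enumerate}
\item \textbf{(Gap)} $\sigma<\sigma_{-(r+1)}(\cQ(C,K,P))$.
\item \textbf{(Minimality)} There is a right singular vector $\vc(XT^{1/2})$ for $\sigma$ such that $(X,C)$ is minimal.
\end{enumerate}
Then $\tau(\mu)=\kappa(\mu)=\sigma$, and $\tau(\mu)$ is attained by the perturbation $\Delta_*$ with
\begin{equation}\label{eq:opt}
D_b(\Delta_*)=-P(X,C)\,R^{-1}K_b^{-1}\,W_b(X)^+,\qquad b=1,\dots,k.
\end{equation}
\end{proposition}

\begin{proof}
Replace each $K_b$ by $K_b+tF_b$, with $F_b$ Hermitian and $t$ real. The eigenvalues of (\ref{eq:rayleigh}) that equal $\sigma^2$ at $t=0$ have expansions $\sigma^2+t\nu_i+o(t)$ \cite[Chapter II]{Kat}. The $\nu_i$ are the eigenvalues, relative to the denominator, of a Hermitian form on the eigenspace of $\sigma^2$. This form is the derivative of the numerator minus $\sigma^2$ times the derivative of the denominator.

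By the gap assumption, $\sigma_{-r}^2$ is the largest of these eigenvalues for small $t$. Local maximality gives $\max_i t\nu_i\le0$ for both signs of $t$. So all $\nu_i$ are zero, and the form vanishes on the eigenspace.

Put $U_b:=P(X,C)R^{-1}K_b^{-1}$. The derivative of $R^{-1}$ is $\sum_bR^{-1}K_b^{-1}F_bK_b^{-1}R^{-1}$, so the value of the form at $X$ is
\[
\sum_b\tr\big(F_b\,(U_b^*U_b-\sigma^2W_b^*W_b)\big)=0 .
\]
The $F_b$ are arbitrary, so $U_b^*U_b=\sigma^2W_b^*W_b$ for every $b$. It follows that $\|U_bW_b^+\|_2\le\sigma$ and $U_bW_b^+W_b=U_b$. Since $\sum_bU_b=P(X,C)$, we obtain $\|\Delta_*\|\le\sigma$ and $P_{\Delta_*}(X,C)=0$. Lemmas~\ref{lem:rank}(c) and \ref{lem:lower} now give $\tau(\mu)\le\sigma\le\kappa(\mu)\le\tau(\mu)$.
\end{proof}

\subsection{Two specified eigenvalues}

For $r=2$ and one group we argue in the opposite direction. From the absence of a small perturbation we produce a good value of $\Gamma$. The main tool is the convexity of the joint numerical range of two Hermitian matrices, which is used for other backward error problems in \cite{BKMS}. For a polynomial $f$ let $f[\mu_1,\mu_2]$ be its divided difference, equal to $f'(\mu_1)$ if $\mu_1=\mu_2$.

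\begin{proposition}\label{prop:two}
Let $k=1$, $\mu\in\Ss^2$ and $0<\epsilon<\tau_2(\Ss)$. Then there is $\gamma\ge0$ with $\sigma_{-2}(\cQ(C(\mu,\gamma),I,P))\ge\epsilon$.
\end{proposition}

\begin{proof}
Let $W(\lambda)$ be the block column of the matrices $w_j\lambda^jI$, $j\in J$, and let
\[
Z(\lambda):=\begin{bmatrix}\epsilon W(\lambda)\\ P(\lambda)\end{bmatrix},\qquad
\Sigma:=\begin{bmatrix}I&0\\0&-I_n\end{bmatrix},\qquad Z_i:=Z(\mu_i).
\]
In this proof, orthogonality of vectors $z$ refers to the indefinite form $z^*\Sigma z$. A vector or subspace is \emph{nonnegative} if this form is nonnegative on it.

A nonnegative subspace lies in the kernel of $[\,-F\ \ I\,]$ for some contraction $F$. Moreover $[\,-F\ \ I\,]Z=P_\Delta$, where $D_1(\Delta)=-\epsilon F$. As $\epsilon<\tau_2(\Ss)$, this $P_\Delta$ has fewer than two eigenvalues in $\Ss$. Therefore no nonnegative subspace contains any of the following pairs:
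\begin{enumerate}
\item[(a)] $Z_iv$ and $Z_ix$, with $v,x$ linearly independent;
\item[(b)] $Z_1v$ and $Z_2x$, with $v,x\ne0$, if $\mu_1\ne\mu_2$;
\item[(c)] $Z_1v$ and $Z_1x+Z'(\mu_1)v$, with $v\ne0$, if $\mu_1=\mu_2$.
\end{enumerate}
By (a), each $H_i:=Z_i^*\Sigma Z_i$ has at most one nonnegative eigenvalue.

For $X=[\,x_1\ x_2\,]$ and $C=C(\mu,\gamma)$, consider the Hermitian form
\[
q_\gamma(X):=\epsilon^2\tr(XTX^*)-\|P(X,C)\|_F^2=z_1^*\Sigma z_1+z_2^*\Sigma z_2,
\]
where $z_1=Z_1x_1$ and $z_2=Z_2x_2+\gamma Z[\mu_1,\mu_2]x_1$. We need a $\gamma$ for which $q_\gamma$ has at most one positive eigenvalue. If $H_1$ or $H_2$ has no positive eigenvalue, $\gamma=0$ will do. So assume that each has one positive and $n-1$ negative eigenvalues.

Since $H_2$ is invertible, we can write $Z[\mu_1,\mu_2]=Z_2B+N$ with $Z_2^*\Sigma N=0$. With $H_\perp:=N^*\Sigma N$ we get
\begin{equation}\label{eq:split}
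q_\gamma(X)=x_1^*(H_1+\gamma^2H_\perp)x_1+(x_2+\gamma Bx_1)^*H_2(x_2+\gamma Bx_1).
\end{equation}
We claim that no $v\ne0$ satisfies both $v^*H_1v\ge0$ and $v^*H_\perp v\ge0$. Suppose that $v$ does.

If $\mu_1=\mu_2$, then $Z_1v$ and $Nv=Z'(\mu_1)v-Z_1Bv$ are orthogonal and nonnegative. Their span contradicts (c).

If $\mu_1\ne\mu_2$, then
\[
Z_1v=Z_2x+(\mu_1-\mu_2)Nv,\qquad x:=v+(\mu_1-\mu_2)Bv .
\]
When $x\ne0$ and $x^*H_2x\ge0$, the span of $Z_2x$ and $Nv$ is nonnegative and contradicts (b). Otherwise $x=0$ or $x^*H_2x<0$, and there is $y$ with $y^*H_2y>0$ and $y^*H_2x=0$. Then $Z_2y$ and $Z_1v$ are orthogonal and nonnegative, which again contradicts (b). The claim follows.

By the Toeplitz--Hausdorff theorem, the compact set $\{(v^*H_1v,\,v^*H_\perp v):\|v\|_2=1\}$ is convex. By the claim it misses the closed positive quadrant. Separating the two sets gives $a_1,a_2\ge0$ with $a_1H_1+a_2H_\perp$ negative definite, and by continuity we may take $a_1>0$. For $\gamma^2=a_2/a_1$, the form (\ref{eq:split}) has exactly one positive eigenvalue.
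\end{proof}

\subsection{Polynomials at a small distance}\label{sec:small}

The third argument starts from a nearest polynomial and builds the scalings from a Lagrange multiplier. Fix $\mu$ and let $p=p_\mu$. Let $\cR:=\C[\lambda]/(p)$, and write $\equiv$ for equality in $\cR$. Choose a basis $\phi=(\phi_1,\dots,\phi_r)^T$ of $\cR$, and define $C$ by $\lambda\phi\equiv C\phi$. Then $C$ has characteristic polynomial $p$, and $f\phi\equiv f(C)\phi$ for every polynomial $f$.

We call $P_*$ \emph{nondegenerate at $\mu$} if $\rank P_*(\mu_i)=n-1$ for all $i$, and there are $X,Y\in\C^{n\times r}$ of rank $r$ with
\[
P_*(X,C)=0,\qquad P_*^T(Y,C)=0 .
\]
With $x:=X\phi$ and $y:=Y\phi$, these equations read $P_*x\equiv0$ and $y^TP_*\equiv0$. So the Taylor coefficients of $x$ and $y$ at the roots of $p$, up to the orders determined by $p$, form right and left Jordan chains. By Hermite interpolation, the rank conditions on $X$ and $Y$ say that the $r$ vectors in the right chains are linearly independent, and likewise for the left chains.

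\begin{lemma}\label{lem:nondeg}
Let $P_*$ be nondegenerate at $\mu$, and let $\Phi(E):=\det (P_*)_E \bmod p$. Then $\Phi(0)=0$, and there is a unit $\psi\in\cR$ with $\adj P_*\equiv\psi xy^T$. Moreover:
\begin{enumerate}
\item[(a)] For a linear functional $\ell$ on $\cR$ let $N_\ell:=\ell(\psi\phi\phi^T)$, taken entrywise. Then $CN_\ell=N_\ell C^T$, and the derivative $\Phi'$ of $\Phi$ at $0$ satisfies
\[
\ell(\Phi'(E))=\sum_b\tr\big(D_b(E)\,W_b(X)\,N_\ell Y^T\big).
\]
The matrix $N_\ell$ is invertible for a dense set of $\ell$, and $\Phi'$ is onto.
\item[(b)] Every polynomial near $P_*$ whose determinant is divisible by $p$ is nondegenerate at $\mu$. Its matrices $X,Y$ can be chosen to depend continuously on it.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:rank}(c) gives $\Phi(0)=0$. In the Smith form $P_*=F_1\diag(d_i)F_2$, the entries $d_1,\dots,d_{n-1}$ are units of $\cR$ and $d_n\equiv0$. So $\adj P_*$ is a unit times $F_2^{-1}e_ne_n^TF_1^{-1}$. Also $x\equiv\psi_1F_2^{-1}e_n$ and $y^T\equiv\psi_2e_n^TF_1^{-1}$ for some $\psi_1,\psi_2\in\cR$. If $f\psi_1\equiv0$, then $Xf(C)=0$, so $f(C)=0$ and $f\equiv0$. Thus $\psi_1$ is not a zero divisor, and is therefore a unit. The same holds for $\psi_2$. This gives $\psi$.

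(a) Both $CN_\ell$ and $N_\ell C^T$ equal $\ell(\lambda\psi\phi\phi^T)$. By Jacobi's formula,
\[
\Phi'(E)\equiv\psi\sum_jw_j\,\phi^TY^TE_jXC^j\phi,
\]
and applying $\ell$ gives the stated identity. Let $\ell(\psi f)$ be the coefficient of $\lambda^{r-1}$ in $f\bmod p$. In the monomial basis, $N_\ell$ is then antitriangular with ones on the antidiagonal. So $\det N_\ell$ is a nonzero polynomial in $\ell$, which gives the density. Finally, suppose that $\ell\circ\Phi'=0$. Varying only $E_0$ yields $XN_\ell Y^T=0$. Hence $N_\ell=0$ and $\ell=0$, so $\Phi'$ is onto.

(b) Choose $v\in\C^n$ with $y(\mu_i)^Tv\ne0$ for all $i$. For any polynomial $\tilde P$ define $\tilde X$ by $\tilde X\phi\equiv(\adj\tilde P)v$. This matrix is continuous in $\tilde P$. It satisfies $\tilde P(\tilde X,C)=0$ whenever $p$ divides $\det\tilde P$. At $\tilde P=P_*$ it equals $Xf(C)$ with the unit $f=\psi y^Tv$, so it has rank $r$ nearby. The left side is handled in the same way, and the inequalities $\rank\tilde P(\mu_i)\ge n-1$ persist.
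\end{proof}

For a nondegenerate $P_*$ and a polynomial $f$ put
\[
\alpha_X(f):=\|Xf(C)X^+\|_2,\qquad \omega_X:=\sum_jw_j\,\alpha_X(\lambda^j),
\]
and define $\alpha_Y(f)$ and $\omega_Y$ likewise. Let $\mathcal C$ be the set of matrices $C'$ with characteristic polynomial $p$ such that $\|f(C')\|_2^2\le\alpha_X(f)\alpha_Y(f)$ for all $f$. Let
\[
g:=\inf_{C'\in\mathcal C}\sigma_{-(r+1)}\big(Q(C',P_*)\big).
\]
The next statement is proved in the appendix.

\begin{proposition}\label{prop:gap}
Let $\Delta_*$ attain $\tau(\mu)$, and suppose that $P_*=P_{\Delta_*}$ is nondegenerate at $\mu$. If $2\sqrt{\omega_X\omega_Y}\;\tau(\mu)<g$, then $\kappa(\mu)=\tau(\mu)$.
\end{proposition}

\subsection{Main Result}

\begin{theorem}[\textbf{Distance under Perturbations of All Coefficients}]\label{thm:main}
For all $P$, $\Ss$ and $r$, and all weights and groups as in Section~1,
\begin{equation}\label{eq:main}
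\tau_r(\Ss)\ \ge\ \min_{\mu\in\Ss^r}\ \sup_{\substack{\Gamma\in\C^{r(r-1)/2},\ K_b>0\\ K_1^{-1}+\dots+K_k^{-1}=I}}\ \sigma_{-r}\big(\cQ(C(\mu,\Gamma),K,P)\big).
\end{equation}
Equality holds in each of the following cases.
\begin{enumerate}
\item[\bf (i)] The right-hand side is attained at a triple $(\mu,\Gamma,K)$ that satisfies the gap and minimality assumptions of Proposition~\ref{prop:max}. A minimal perturbation is then given by (\ref{eq:opt}).
\item[\bf (ii)] $r=2$ and $k=1$.
\item[\bf (iii)] $P$ lies in a sufficiently small neighborhood of a regular polynomial $P_0$ with these properties: $P_0$ has at least $r$ eigenvalues in $\Ss$, counted with algebraic multiplicity; each of them has geometric multiplicity one; the vectors in their right Jordan chains are linearly independent, and so are the vectors in their left Jordan chains.
\end{enumerate}
\end{theorem}

\begin{proof}
The right-hand side of (\ref{eq:main}) is $\min_\mu\kappa(\mu)$, so the inequality follows from Lemma~\ref{lem:lower}. In case (i), Proposition~\ref{prop:max} gives $\tau_r(\Ss)\le\tau(\mu)=\kappa(\mu)$ at the minimizing $\mu$. In case (ii), Proposition~\ref{prop:two} gives $\kappa(\mu)\ge\tau_2(\Ss)$ for every $\mu$.

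For (iii), first take a $\mu\in\Ss^r$ such that $p_\mu$ divides $\det P_0$. There is at least one such $\mu$. Truncating the Jordan chains shows that $P_0$ is nondegenerate at $\mu$. By Lemma~\ref{lem:nondeg}(a) and the implicit function theorem, $\tau(\mu)\to0$ as $P\to P_0$. So the nearest polynomials $P_*$ tend to $P_0$. By Lemma~\ref{lem:nondeg}(b) they are nondegenerate, and $\omega_X$, $\omega_Y$, $\alpha_X(\lambda)$, $\alpha_Y(\lambda)$ stay bounded.

The sets $\mathcal C$ therefore lie in one compact set of matrices with characteristic polynomial $p_\mu$. On this set, $\sigma_{-(r+1)}(Q(C',P_0))$ is positive by Lemma~\ref{lem:rank}(b). Hence $g$ stays bounded away from zero. Proposition~\ref{prop:gap} gives $\kappa(\mu)=\tau(\mu)\ge\tau_r(\Ss)$ for $P$ near $P_0$.

Now take a $\mu$ such that $p_\mu$ does not divide $\det P_0$. Fix a nonderogatory $C$ with characteristic polynomial $p_\mu$, and any $K$. Then $\sigma_{-r}(\cQ(C,K,P_0))>0$ by Lemma~\ref{lem:rank}(b). So $\kappa(\mu)$ stays bounded away from zero as $P\to P_0$, while $\tau_r(\Ss)\to0$. As $\Ss^r$ is finite, $\kappa(\mu)\ge\tau_r(\Ss)$ holds for all $\mu$ on one neighborhood of $P_0$.
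\end{proof}

A simple singular value satisfies the gap assumption, and $\rank X=r$ implies minimality. So for the weights $(1,0,\dots,0)$, case (i) contains \cite[Theorem 3.1]{KM12}. The independence condition in (iii) forces $r\le n$. For a regular pencil it holds automatically, by the Weierstrass form.

When the prescribed eigenvalues are distinct, ``sufficiently small'' can be replaced by an explicit inequality.

\begin{theorem}[\textbf{An A Priori Test for Exactness}]\label{thm:explicit}
Let $\mu_1,\dots,\mu_r$ be distinct, with $r\le n$, and put
\[
e:=\max_i\sigma_{-1}(P(\mu_i)),\qquad d:=\min_i\sigma_{-2}(P(\mu_i)),\qquad
\omega:=\sum_jw_j\max_i|\mu_i|^j .
\]
Let the $i$th columns of $\hat X,\hat Y\in\C^{n\times r}$ be unit right and left singular vectors for $\sigma_{-1}(P(\mu_i))$. Let $t$ be the smaller of $\sigma_{-1}(\hat X)$ and $\sigma_{-1}(\hat Y)$. If
\[
16\,r^{5/2}\,\omega\,e<w_0\,t^3d,
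\]
then the distance $\tau(\mu)$ to the polynomials having all of $\mu_1,\dots,\mu_r$ as eigenvalues equals $\kappa(\mu)$.
\end{theorem}

\begin{proof}
The hypothesis implies $d>0$ and $0<t\le1$. The perturbation whose only nonzero component is
\[
\Delta_0=-w_0^{-1}\,[\,P(\mu_1)\hat x_1\ \cdots\ P(\mu_r)\hat x_r\,]\,\hat X^+
\]
makes each $\mu_i$ an eigenvalue. So $\tau(\mu)\le\sqrt r\,e/(w_0t)$, and
\[
\theta:=\omega\,\tau(\mu)/d<t^2/(16r^2).
\]
A nearest polynomial $P_*$ satisfies $\|P_*(\mu_i)-P(\mu_i)\|_2\le\theta d$. Hence $\sigma_{-2}(P_*(\mu_i))\ge d/2$. A unit null vector $x_i$ of $P_*(\mu_i)$ has $\|P(\mu_i)x_i\|_2\le\theta d$, so its component orthogonal to $\hat x_i$ has norm at most $\theta$. After a change of phase, $\|x_i-\hat x_i\|_2\le\sqrt2\,\theta$.

Thus $X=[\,x_1\cdots x_r\,]$ satisfies $\|X-\hat X\|_2\le t/2$, and its condition number is at most $\chi:=2\sqrt r/t$. The same bound holds for the matrix $Y$ of unit null vectors of the $P_*(\mu_i)^T$. Take for $\phi$ the Lagrange basis, so that $C=\diag(\mu)$. Then $P_*$ is nondegenerate, and both $\alpha_X(f)$ and $\alpha_Y(f)$ are at most $\chi\max_i|f(\mu_i)|$. In particular $\omega_X,\omega_Y\le\chi\omega$.

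For $C'\in\mathcal C$, the spectral projectors $\Pi_i=\phi_i(C')$ have norm at most $\chi$. The matrix $Q(C',P_*)=\sum_i\Pi_i^T\otimes P_*(\mu_i)$ has nullity $r$. It has the generalized inverse $\sum_i\Pi_i^T\otimes P_*(\mu_i)^+$, whose norm is at most $2r\chi/d$. No generalized inverse has a smaller norm than the Moore--Penrose inverse, so $g\ge d/(2r\chi)$. Since $4r\chi^2\theta<1$, Proposition~\ref{prop:gap} applies.
\end{proof}

\subsection{Simplified Formula in terms of Divided Differences}

When $R=I$, we have $\cQ(C,K,P)=Q(C,P)\big((T^{-1/2})^T\otimes I\big)$. The blocks of $Q(C(\mu,\Gamma),P)$ are expressed by divided differences in \cite[Theorem 3.3]{KM12}. Passing to perturbations of all coefficients therefore only adds an $r\times r$ factor. For $r=2$, Proposition~\ref{prop:two} gives the following one-parameter formula.

\begin{corollary}[\textbf{Two Eigenvalues in the Row Norm}]
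For every $P$, every $\Ss$ and all weights with $w_0>0$, the distance in the row norm is
\[
\tau_2(\Ss)=\min_{\mu_1,\mu_2\in\Ss}\ \sup_{\gamma\ge0}\ \sigma_{-2}\left(
\begin{bmatrix}P(\mu_1)&0\\ \gamma P[\mu_1,\mu_2]&P(\mu_2)\end{bmatrix}
\big((T_\gamma^{-1/2})^T\otimes I\big)\right),
\]
where
\[
T_\gamma=\sum_{j=0}^mw_j^2
\begin{bmatrix}\mu_1&\gamma\\0&\mu_2\end{bmatrix}^j
\begin{bmatrix}\bar\mu_1&0\\ \gamma&\bar\mu_2\end{bmatrix}^j .
\]
\end{corollary}

\noindent
The choice $\Ss=\{\mu\}$ gives the distance to the polynomials with $\mu$ as a multiple eigenvalue. For $P=A-\lambda I$ and constant perturbations, this is Malyshev's formula.

\section{Counterexamples}\label{sec:counter}

We show that case (ii) of Theorem~\ref{thm:main} does not extend to any larger $r$. Throughout this section $\Ss=\{0\}$, so that $C$ runs over the nilpotent $r\times r$ matrices.

\begin{theorem}[\textbf{Failure for Three or More Eigenvalues}]\label{thm:counter}
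For every $r\ge3$ there is a real matrix $B$ of order $2r+2$ such that
\begin{equation}\label{eq:fail}
\sup_{C^r=0}\sigma_{-r}\big(I\otimes B-C^T\otimes I\big)<
\min\big\{\|\Delta\|_2 \;\big|\; \lambda^r \text{ divides } \det(B+\Delta-\lambda I)\big\}.
\end{equation}
For $r=3$, the ratio of the right side to the left side can be made larger than any given number below $\sqrt2$. Moreover, for any $m\ge1$ and any weights and groups, the inequality (\ref{eq:main}) is strict for $P(\lambda)=B-h\lambda I$ when $h$ is large.
\end{theorem}

We first find a gap for a $2\times2$ rational function, and then realize the inverse of that function as a block of a resolvent.

\subsection{A rational function of order two}

For $0<\delta<1$ let
\[
L(\lambda):=\begin{bmatrix}\delta z&\delta/z\\-z&1/z\end{bmatrix},\qquad z:=1+\lambda .
\]
Note that $\det L=2\delta$. For nilpotent $C$, the matrix $Q(C,\cdot)$ is defined for all functions analytic at $0$. It is multiplicative, and it depends only on the Taylor coefficients of order less than $r$.

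\begin{lemma}\label{lem:model}
Let $r\ge3$.
\begin{enumerate}
\item[(a)] If $\Omega\in\C^{2\times2}$ and $\det(L(\lambda)+\Omega)=O(\lambda^r)$, then $\|\Omega\|_2\ge\sqrt2$.
\item[(b)] There are $\beta\in(1,2)$ and $\delta\in(0,1)$ such that $\sigma_{-r}(Q(C,L))\le\sqrt\beta$ for all nilpotent $C\in\C^{r\times r}$. For $r=3$, any $\beta\in(1,2)$ can be used if $\delta$ is small enough.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have
\[
z\det(L+\Omega)=(\delta\Omega_{22}+\Omega_{12})z^2+(2\delta+\det\Omega)z+(\Omega_{11}-\delta\Omega_{21}).
\]
A quadratic with a triple root vanishes identically. So $\Omega_{12}=-\delta\Omega_{22}$ and $\Omega_{11}=\delta\Omega_{21}$, and then $-2\delta=\det\Omega=2\delta\,\Omega_{21}\Omega_{22}$. Hence $|\Omega_{21}|^2+|\Omega_{22}|^2\ge2$.

(b) Let $\Theta:=I+C^T$, with singular values $s_1\ge\dots\ge s_r$. Their product is $1$. After a permutation of rows and columns, $Q(C,L)$ maps $(x,\Theta y)$ to $(\delta(\Theta x+y),\,y-\Theta x)$, where $x,y\in\C^r$. It suffices to find an $r$-dimensional space of pairs $(x,y)$ on which
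\[
q(x,y):=\beta\|x\|^2+\beta\|\Theta y\|^2-\delta^2\|y+\Theta x\|^2-\|y-\Theta x\|^2
\]
is nonnegative. Put $a:=1+\delta^2$. We use two kinds of spaces.

On the space $y=\Theta x$ we have $q\ge(\beta-4\delta^2s_1^2)\|x\|^2$. So this space works if
\begin{equation}\label{eq:A}
4\delta^2s_1^2\le\beta .
\end{equation}
Next, for $1\le l<r$, let $y$ range over the span of the first $l$ right singular vectors of $\Theta$, and $x$ over the span of the remaining ones. Then
\[
q\ge(\beta-as_{l+1}^2)\|x\|^2+(\beta s_l^2-a)\|y\|^2-2s_{l+1}\|x\|\,\|y\| .
\]
So this space works if
\begin{equation}\label{eq:B}
\beta>as_{l+1}^2\qquad\text{and}\qquad(\beta-as_{l+1}^2)(\beta s_l^2-a)\ge s_{l+1}^2 .
\end{equation}

Let $r=3$ and $\beta\in(1,2)$. Take $\delta$ so small that $a<\beta$ and
\[
(\beta-a)\Big(\frac{\beta^2}{4\delta^2}-a\Big)\ge1 .
\]
For instance, $\beta=3/2$ and $\delta=1/4$ qualify. If (\ref{eq:A}) fails, then $(\beta-a)(\beta s_1^2-a)\ge1$. If moreover $s_2\le1$, then (\ref{eq:B}) holds with $l=1$. If $s_2>1$, then $s_3<1/s_1$, and (\ref{eq:B}) holds with $l=2$ because
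\[
(\beta-as_3^2)(\beta s_2^2-a)\ge(\beta-a/s_1^2)(\beta-a)\ge1/s_1^2\ge s_3^2 .
\]

For general $r$, consider the increasing function
\[
f(t):=\frac1\beta\Big(a+\frac{t}{\beta-at}\Big),\qquad 0\le t<\beta/a .
\]
The second inequality in (\ref{eq:B}) says that $s_l^2\ge f(s_{l+1}^2)$. Let $t_0=1$ and $t_{i+1}=f(t_i)$. At $(\beta,\delta)=(2,0)$ all $t_i$ equal $1$. By continuity there are $\beta\in(1,2)$ and $\delta>0$ such that
\[
t_0,\dots,t_{r-1}\le3/2<\beta/a\qquad\text{and}\qquad 6\delta^2\le\beta .
\]
If $s_1^2\le3/2$, then (\ref{eq:A}) holds. Otherwise $s_1^2>t_{r-1}$, while $s_r^2\le1=t_0$. Let $l$ be the largest index with $s_l^2>t_{r-l}$. Then $l<r$ and $s_{l+1}^2\le t_{r-l-1}$. Hence $s_l^2>f(t_{r-l-1})\ge f(s_{l+1}^2)$, and (\ref{eq:B}) holds.
\end{proof}

\subsection{Realization by a matrix}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Take $\beta$ and $\delta$ from Lemma~\ref{lem:model}(b), and fix $c$ with $\sqrt\beta<c<\sqrt2$. Let $\zeta:=1/(1-\lambda)$. The functions $\zeta^2,\dots,\zeta^{r+1}$ are linearly independent modulo $\lambda^r$, as one sees on multiplying them by $(1-\lambda)^{r+1}$. So there are real $2\times2$ matrices $B_1,\dots,B_r$ with
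\[
\sum_{i=1}^r\zeta^{i+1}B_i=L(\lambda)^{-1}+O(\lambda^r).
\]
For $u>1$ let $N$ be the matrix with $(r+1)\times(r+1)$ blocks of order two whose only nonzero blocks are
\[
N_{i+1,i}=uI\quad(1\le i<r),\qquad N_{r+1,i}=u^{r+1-i}B_i\quad(1\le i\le r).
\]
Put $B:=u^r(I-N)$ and $P_u(\lambda):=B-u^r\lambda I$. Scaling $\lambda$ by $u^r$ changes neither side of (\ref{eq:fail}), so we may work with $P_u$. We have
\[
P_u(\lambda)^{-1}=u^{-r}\sum_{l=0}^r\zeta^{l+1}N^l .
\]
The $(r+1,1)$ block of this inverse is $\sum_i\zeta^{i+1}B_i$. In every other block, each Taylor coefficient is $O(1/u)$.

It follows that $Q(C,L)^{-1}$ is a submatrix of $Q(C,P_u)^{-1}$ for every nilpotent $C$. The $r$th largest singular value of $Q(C,P_u)^{-1}$ is therefore at least $1/\sqrt\beta$. So the left side of (\ref{eq:fail}) is at most $\sqrt\beta$, for every $u$.

Suppose that the right side is at most $c$ along a sequence $u\to\infty$, with minimizers $\Delta_u$. Then $\det(I+P_u^{-1}\Delta_u)=O(\lambda^r)$. Along a subsequence, $\Delta_u$ converges. Let $\Omega$ be the $(1,r+1)$ block of the limit. Passing to the limit in the first $r$ Taylor coefficients gives $\det(I_2+L^{-1}\Omega)=O(\lambda^r)$, with $\|\Omega\|_2\le c$. This contradicts Lemma~\ref{lem:model}(a). So the right side exceeds $c$ for large $u$, which proves (\ref{eq:fail}). For $r=3$ we may take $\beta$ close to $1$ and $c$ close to $\sqrt2$.

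Finally, fix such a $B$, and let $P=B-h\lambda I$ with arbitrary weights and groups. If $R=I$, then $K_1\ge I$, and so $T\ge w_0^2I$. Hence the right side of (\ref{eq:main}) is at most $\sqrt\beta/w_0$. Suppose that $\tau_r(\{0\})\le c/w_0$ along a sequence $h\to\infty$. In the variable $\nu=h\lambda$, the nearest polynomials have the form $B+w_0\Delta_0-\nu I+O(1/h)$. A limit point of $w_0\Delta_0$ is then admissible in (\ref{eq:fail}) and has norm at most $c$. This is a contradiction.
\end{proof}

For $r=3$ and a matrix $B$ of order $n$, the left side of (\ref{eq:fail}) equals
\[
\sup_{\gamma_1,\gamma_2,\gamma_3\in\C}\sigma_{3n-2}\left(\begin{bmatrix}B&\gamma_1I&\gamma_3I\\0&B&\gamma_2I\\0&0&B\end{bmatrix}\right),
\]
where the singular values are in decreasing order. This is the expression that \cite{IN05} states to be the distance to a triple zero eigenvalue for every matrix. Theorem~\ref{thm:counter} contradicts that statement for $n=8$. It does not conflict with the conditional theorems of \cite{KM12,KMNT,Men}, but it shows that they need some hypothesis.

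\section{Concluding Remarks}

The singular value characterization of Karow and Mengi extends to perturbations of all coefficients, once the Sylvester operator is scaled on both sides. In the row norm the resulting formula needs no assumption for two eigenvalues. For three or more it needs one, in each of the norms considered. For $r\le n$, it is enough that $P$ be close to a polynomial of the kind described in Theorem~\ref{thm:main}(iii).

Two questions remain open. We do not know whether the formula holds without assumptions for $r=2$ in the maximum norm, or more generally for $k\ge2$. Also, for $r>n$ we have only the lower bound and case (i) of Theorem~\ref{thm:main}, and no condition on the data that guarantees equality.

\appendix

\section{Construction of the scalings from a nearest polynomial}

We prove Proposition~\ref{prop:gap} in the notation of Section~\ref{sec:small}. For positive definite $A$ and $B$, the geometric mean
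\[
A\#B:=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}
\]
is the largest Hermitian $Z$ such that $\left[\begin{smallmatrix}A&Z\\Z&B\end{smallmatrix}\right]\ge0$, and $(A\#B)^{-1}=A^{-1}\#B^{-1}$ \cite{And}, \cite[Chapter 4]{Bha}. The extremal property gives, for positive definite $A',B'$ and $a,a'\ge0$,
\begin{equation}\label{eq:gm}
MAM^*\le a^2A',\quad MBM^*\le a'^2B'\quad\Longrightarrow\quad M(A\#B)M^*\le aa'\,(A'\#B').
\end{equation}
From the definition, $K=G^{-1}\#H$ satisfies
\begin{equation}\label{eq:trace}
\tr(KG)=\tr(K^{-1}H)=\tr\big((G^{1/2}HG^{1/2})^{1/2}\big).
\end{equation}
For $G=W^*W$ and $H=V^*V$, the last expression is the nuclear norm $\|WV^*\|_1$.

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
Write $\tau=\tau(\mu)$ and $W_b=W_b(X)$. We may assume that $\tau>0$. We construct scalings for which a number close to $\tau$ is a singular value of $\cQ$, and then show that this singular value is among the $r$ smallest.

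\smallskip\noindent\emph{The multiplier.}
Let $E\in\ker\Phi'$. Since $\Phi'$ is onto, there is a curve $\Delta_*+tE+o(t)$ of admissible perturbations. Minimality of $\Delta_*$ and convexity of the norm give $\|\Delta_*+E\|\ge\tau$. By the Hahn--Banach theorem, some linear functional of norm one vanishes on $\ker\Phi'$ and takes the value $\tau$ at $\Delta_*$. It has the form $\ell\circ\Phi'$. With $V_0^*:=N_\ell Y^T$, Lemma~\ref{lem:nondeg}(a) gives
\begin{equation}\label{eq:kkt}
\sum_b\|W_bV_0^*\|_1=1,\qquad\sum_b\tr\big(D_b(\Delta_*)W_bV_0^*\big)=\tau .
\end{equation}
For $\eta>0$ choose functionals $\ell_\eta$ that tend to $\ell$ as $\eta\to0$ and for which $N:=N_{\ell_\eta}$ is invertible. Put $V^*:=NY^T$, so that $V$ has rank $r$. Let $\tilde A_j$ be the coefficients of $P_*$. From $CN=NC^T$ we get
\begin{equation}\label{eq:left}
\sum_jC^jV^*\tilde A_j=N\big(P_*^T(Y,C)\big)^T=0 .
\end{equation}

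\smallskip\noindent\emph{The scalings.}
Define
\[
G:=X^*X,\qquad H:=V^*V,\qquad G_b:=W_b^*W_b+\eta^2G,
\]
\[
K_b:=G_b^{-1}\#H,\qquad \hat K:=G^{-1}\#H .
\]
Let $\cQ:=\cQ(C,K,P)$, $\cQ_*:=\cQ(C,K,P_*)$ and $\mathcal E:=\cQ_*-\cQ$. Then $\|\mathcal E\|_2\le\tau$ by Lemma~\ref{lem:lower}.

\smallskip\noindent\emph{An approximate singular pair.}
Put $\xi:=\vc(XT^{1/2})$ and $\upsilon:=\vc(VR^{1/2})$. Then $\cQ_*\xi=0$, and $\upsilon^*\cQ_*=0$ by (\ref{eq:left}). By (\ref{eq:kkt}),
\[
\upsilon^*\mathcal E\xi=\sum_b\tr\big(D_b(\Delta_*)W_bV^*\big)\to\tau\qquad(\eta\to0).
\]
Furthermore,
\[
\|\xi\|_2^2\le\sum_b\tr(K_bG_b),\qquad\|\upsilon\|_2^2=\sum_b\tr(K_b^{-1}H),
\]
and both sums tend to $1$ by (\ref{eq:trace}) and (\ref{eq:kkt}). As $\|\mathcal E\|_2\le\tau$, the norms of $\xi$ and $\upsilon$ must tend to $1$. Expanding the squared norms shows that $\mathcal E\xi-\tau\upsilon\to0$ and $\mathcal E^*\upsilon-\tau\xi\to0$. Hence
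\[
\cQ\xi+\tau\upsilon\to0,\qquad\cQ^*\upsilon+\tau\xi\to0 .
\]
So the Hermitian matrix $\left[\begin{smallmatrix}0&\cQ\\ \cQ^*&0\end{smallmatrix}\right]$ has an eigenvalue $-\tau+o(1)$, and $\cQ$ has a singular value $\tau+o(1)$.

\smallskip\noindent\emph{Bounds that do not depend on the multiplier.}
For every polynomial $f$,
\begin{equation}\label{eq:fbounds}
f(C)G^{-1}f(C)^*\le\alpha_X(f)^2G^{-1},\qquad f(C)Hf(C)^*\le\alpha_Y(f)^2H .
\end{equation}
The first inequality holds because $\alpha_X(f)=\|G^{1/2}f(C)G^{-1/2}\|_2$. For the second, $f(C)N=Nf(C)^T$ implies, for $v\in\C^r$,
\[
\|Vf(C)^*v\|_2=\|\bar Y\,\overline{f(C)}\,N^*v\|_2\le\alpha_Y(f)\,\|\bar YN^*v\|_2=\alpha_Y(f)\|Vv\|_2 .
\]
By (\ref{eq:gm}) and (\ref{eq:fbounds}), $f(C)\hat Kf(C)^*\le\alpha_X(f)\alpha_Y(f)\hat K$. This means that
\[
C':=\hat K^{-1/2}C\hat K^{1/2}\in\mathcal C .
\]
For $j\in J_b$ we have $w_j^2(C^j)^*GC^j\le G_b$, which is equivalent to $C^jG_b^{-1}(C^j)^*\le w_j^{-2}G^{-1}$. So (\ref{eq:gm}) and (\ref{eq:fbounds}) give $C^jK_b(C^j)^*\le w_j^{-1}\alpha_Y(\lambda^j)\hat K$. Summing over $j$,
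\[
T\le\omega_Y\hat K .
\]
Also $G_b\le\big(\eta+\sum_{j\in J_b}w_j\alpha_X(\lambda^j)\big)^2G$ and $K_b^{-1}=G_b\#H^{-1}$. Applying (\ref{eq:gm}) with $M=I$ and summing over $b$,
\[
R\le(\omega_X+k\eta)\,\hat K^{-1}.
\]

\smallskip\noindent\emph{The position of the singular value.}
For $Z\in\C^{n\times r}$ we have $P_*(Z,C)\hat K^{1/2}=P_*(Z\hat K^{1/2},C')$. The bounds on $T$ and $R$ therefore yield
\[
\frac{\|P_*(Z,C)R^{-1/2}\|_F^2}{\|ZT^{1/2}\|_F^2}\ \ge\
\frac1{(\omega_X+k\eta)\,\omega_Y}\cdot\frac{\|P_*(Z\hat K^{1/2},C')\|_F^2}{\|Z\hat K^{1/2}\|_F^2}.
\]
By the Courant--Fischer theorem and $\|\mathcal E\|_2\le\tau$,
\[
\sigma_{-(r+1)}(\cQ)\ \ge\ \frac{g}{\sqrt{(\omega_X+k\eta)\,\omega_Y}}-\tau .
\]
By hypothesis, the right side tends to a limit greater than $\tau$. So for small $\eta$ the singular value $\tau+o(1)$ is one of the $r$ smallest, and $\sigma_{-r}(\cQ)\ge\tau-o(1)$. Thus $\kappa(\mu)\ge\tau$, and Lemma~\ref{lem:lower} gives equality.
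\end{proof}

\end{document}
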